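# Certifying Power System Observability for All Line Susceptances: A Randomized $2^r\mathrm{poly}(N)$ Algorithm for Phasor and Injection Measurements, and Hardness with Line Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, the problem of certifying that a DC state estimator is observable for *every* choice of positive line susceptances is studied, using only the one-line diagram and the meter locations. The same condition determines whether a set of protected meters blocks all stealthy data injection attacks (SDIAs) whatever the line parameters are. The classical spanning-tree test answers the question only for generic parameters.

First, a randomized algorithm is given for systems in which at most one multi-bus flow island carries injection meters. This class contains every system made of phasor measurement units and injection meters. With $N$ buses and $r$ redundant injection meters, the algorithm runs in time $2^rN^{O(1)}$. It finds all buses that are vulnerable for some susceptances, together with one attack that shifts all of them. Then, it is shown that the dependence on $r$ cannot be subexponential, under the randomized exponential time hypothesis. With arbitrarily placed flow meters, certification is shown to be coNP-complete even for a single spanning-tree assignment. Finally, it is shown that a defense valid for all susceptances may require $2N-O(\log N)$ protected meters, compared with $N-1$ when the susceptances are known.

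## I. Introduction

A power system operator estimates bus angles from measurements collected across the grid. If some change of the angles leaves every protected measurement unchanged, an attacker who controls the other meters can insert that change into the estimate without being detected [2]. Defense against SDIAs is therefore a question of observability.

Sanjab, Saad and Başar [1] proposed to analyze such attacks from topological data alone, without line parameters. In particular, they recommend protecting the $N-1$ measurements of one spanning-tree assignment [1, Theorem 6]. Their approach rests on the equivalence of topological and algebraic observability [3].

That equivalence holds only for generic susceptances. Example 1 below gives a spanning-tree assignment on the IEEE 14-bus network that is unobservable when the susceptances take the values $1$, $2$ and $3$. Near these values, a large change of state has an arbitrarily small effect on the protected meters. A guarantee that uses no line parameters must cover all of them. This paper asks when such a guarantee can be computed.

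### A. Related Works

The works in [3]–[5] study observability and sparse attacks for generic parameters, and [7] studies the protection of selected buses by graphical methods. The work in [6] treats given parameters, and shows that they do not affect the security index when all lines and buses are metered. The propagation rules of power domination [8] are valid for all susceptances, but they give only a sufficient condition. Exact criteria in terms of orientations are classical in circuit theory [9], and our Lemma 1 is of this kind. Such criteria range over exponentially many orientations.

Two combinatorial problems occur as special cases. If injections are metered only at buses of known angle, the question is whether a sign pattern forces full column rank. This is coNP-complete [10], and its square case is Pólya's permanent problem, solved in [11], [12]. Injection meters at buses of unknown angle add connectivity constraints, which are our main concern. With them, the question contains the problem of finding two disjoint connected subgraphs through $k$ prescribed terminals. To our knowledge, the polynomial algorithms available for that problem for general fixed $k$ come from graph minor theory [13].

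Our proofs use several earlier ideas:

- Minimal uncolorable systems and the excess of constraints over variables are studied in [14]–[16]. Lemmas 3 and 4 adapt this line of reasoning to networks.
- Identity testing in characteristic two has been applied to disjoint paths [17], even cycles [18], [19] and Pfaffian orientations [20].
- Enforcing connectivity by counting two-colorings modulo two is the Cut&Count method [21].

### B. Contributions

We call a measurement system *robust* if it is observable for all positive susceptances. We call it *anchored* if at most one multi-bus flow island carries injection meters. In the DC model, we prove the following.

1. For anchored systems, robustness and the exact set of vulnerable buses can be determined in randomized time $2^rN^{O(1)}$, where $r$ is the number of redundant injection meters (Theorem 2). The network is arbitrary, and the total number of injection meters is unrestricted.
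2. For anchored systems with unrestricted $r$, robustness is coNP-complete. Time $2^{o(r)}N^{O(1)}$ is impossible under the randomized exponential time hypothesis (Theorem 3).
3. Without anchoring, robustness is coNP-complete even for the $N-1$ meters of a spanning-tree assignment, for which $r=0$ (Theorem 4).
4. The smallest robust subset of a robust system has at most $2N-1$ meters, and may need $2N-O(\log N)$ (Proposition 3).

The algorithm also solves the two disjoint connected subgraphs problem in randomized time $2^kn^{O(1)}$ (Corollary 1).

Section II presents the model. Section III develops the algorithm. Section IV treats defense against SDIAs and proves the lower bounds. Section V concludes. Table I lists the main notation.

**Table I. Summary of main notations.**

| Symbol | Meaning |
|---|---|
| $\mathcal G(\mathcal N,\mathcal L)$ | network with $N$ buses |
| $b$, $\theta$, $H(b)$ | susceptances, angles, measurement matrix |
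| $J$ | buses with injection meters |
| $r$ | number of redundant injection meters |
| $\mathcal N_0$ | anchor, on which $\theta=0$ |
| $X$ | nodes, i.e., islands outside the anchor |
| $\Gamma(\rho)$ | nodes on which meter $\rho$ depends |

## II. State Estimation and Observability

### A. State Estimation Process

Let $\mathcal G(\mathcal N,\mathcal L)$ be a connected simple graph with $N$ buses and a susceptance $b_{uv}>0$ on each line. There are three kinds of measurement:

- the *flow* $b_{uv}(\theta_u-\theta_v)$ on a line;
- the *angle* $\theta_v-\theta_{\rm ref}$ of a bus relative to a reference bus;
- the *injection* $\sum_{u\sim v}b_{uv}(\theta_v-\theta_u)$ at a bus $v\in J$.

We identify an injection meter with its bus. A bus known to have zero injection counts as metered. The noiseless measurement vector is $H(b)\theta$, and it is unchanged when a constant is added to $\theta$.

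Join two buses if they are the ends of a flow-metered line, or if an angle measurement compares them. The resulting connected components, including single buses, are the *flow islands*, or simply *islands*. The flow and angle measurements all vanish exactly when $\theta$ is constant on each island.

### B. Power System Observability

The system is *observable at $b$* if $H(b)\theta=0$ only for constant $\theta$.

**Proposition 1** ([3]). *A system of flow and injection meters is observable for generic $b$ if and only if distinct meters can be assigned to the lines of a spanning tree, each flow meter to its own line and each injection meter to an incident line.*

**Definition 1.** A state $\theta$ is *hidden* if $H(b)\theta=0$ for some $b>0$. The system is *robust* if every hidden state is constant.

Restrict the injection measurements to states that are constant on islands, and take the largest rank of this linear map over all $b>0$. The *redundancy* $r$ is $|J|$ minus that rank. A generically observable system with $Q$ islands and $\mu$ meters has
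$$r=|J|-(Q-1)\le\mu-(N-1).$$

Call a bus *balanced* for $\theta$ if all its neighbors have the same angle as it does, or if it has both a higher and a lower neighbor.

**Lemma 1.** *A state is hidden if and only if it is constant on islands and every bus of $J$ is balanced. For a rational hidden state, suitable rational susceptances can be computed in polynomial time.*

*Proof.* Necessity follows from $b>0$. For sufficiency, orient each line with unequal end angles from its higher end to its lower end. This orientation is acyclic. Extend each oriented line to a maximal directed path, and send one unit of flow along that path. The ends of such a path are unbalanced, so they lie outside $J$. Hence the total flow $f$ is conserved at $J$ and is positive on every oriented line.

Put $b_{uv}=f_{uv}/(\theta_u-\theta_v)$ on each line oriented from $u$ to $v$, and $b_{uv}=1$ elsewhere. Then $H(b)\theta=0$. ∎

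**Example 1.** In the IEEE 14-bus network with its standard numbering, meter the flows on lines 2–4, 4–7, 4–9, 7–8, 9–10, 9–14, 10–11, 6–11, 6–12 and 6–13. Also meter the injections at buses 1, 2 and 4. Assigning these injections to lines 1–5, 2–3 and 4–5 completes a spanning tree.

Now let $b_{23}=3$ and $b_{34}=2$, with all other susceptances equal to $1$. The state with $\theta_1=1$, $\theta_3=-1$, $\theta_5=2$ and all other angles zero makes all thirteen measurements vanish.

## III. Observability for All Susceptances

**Definition 2.** A system is *anchored* if there is an island $\mathcal N_0$, the *anchor*, such that every injection meter outside $\mathcal N_0$ is at a single-bus island. States are normalized to vanish on $\mathcal N_0$. A bus is *vulnerable* if some hidden state is nonzero there.

A phasor measurement unit measures the angle of its bus and possibly the flows on incident lines. All these buses lie in the island of the reference bus. Hence every system of such units and injection meters is anchored.

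The algorithm will enlarge the anchor by adding islands on which all hidden states are known to vanish. The definitions and lemmas below apply equally to an enlarged anchor.

### A. Signs of Hidden States

The islands outside the anchor are called *nodes*, and they form the set $X$. Two nodes are adjacent if a line joins them. The *scope* $\Gamma(\rho)$ of $\rho\in J$ consists of the nodes that contain $\rho$ or a neighbor of $\rho$. A meter with empty scope always reads zero, and we discard it.

Write $\Gamma(R)=\bigcup_{\rho\in R}\Gamma(\rho)$. For susceptances attaining the rank in the definition of $r$, the meters of $R$ have rank at least $|R|-r$. Therefore
$$|R|\le|\Gamma(R)|+r\qquad\text{for all }R\subseteq J.\tag{1}$$

We will consider subsystems that keep all flow and angle meters but only the injection meters in a set $R\subseteq J$. Relative to $R$, a node is *metered* if it is a bus of $R$, and *free* otherwise. The members of $R\cap\mathcal N_0$ are *anchor meters*.

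**Definition 3.** A vector $\sigma\in\{+,-,0\}^X$ is *admissible for $R$* if:

- **(A1)** every node of nonzero sign is joined to a free node by a path, possibly of length zero, whose nodes all have that sign;
- **(A2)** the scope of every anchor meter, and of every metered node of sign $0$, contains both nonzero signs or neither.

The set $R$ is *colorable* if it has an admissible vector with no zero entry.

Every subset of a colorable set is colorable, and so is the empty set.

**Lemma 2.** *The admissible vectors for $R$ are exactly the sign vectors of the hidden states of the subsystem $R$. A rational hidden state with given admissible signs can be computed in polynomial time.*

*Proof.* Let $\theta$ be hidden. Lemma 1 gives (A2). Suppose that a connected component of the positive nodes has no free node. A bus of maximum angle in this component is balanced and has no higher neighbor, so all its neighbors have the same angle. Since $\mathcal G$ is connected, this positive value propagates to the anchor, a contradiction. The same holds for negative nodes, which proves (A1).

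Conversely, let $\sigma$ be admissible. Give the nodes of sign $0$ the value $0$, and the other free nodes the value $\pm1$ according to their sign. Give a positive metered node $v$ the probability that the simple random walk on $\mathcal G$ from $v$ reaches a positive free node before leaving the positive nodes. This probability is positive by (A1), and it is obtained from a nonsingular linear system. Treat the negative nodes symmetrically.

The value of a positive metered node $v$ is the average of its neighbors' values after the negative values are replaced by zero. If all its neighbors are positive, $v$ is therefore balanced. Otherwise it has a lower neighbor, and the zero term in the average forces a higher neighbor. The negative metered nodes are balanced in the same way, and the remaining meters are balanced by (A2). Lemma 1 applies. ∎

### B. Minimal Uncolorable Sets

The next lemma reduces the search for buses that cannot be shifted to tests of colorability.

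**Lemma 3.** *Let $R$ be an inclusion-minimal uncolorable set. Then every hidden state of the subsystem $R$ vanishes on $\Gamma(R)$, and $|R|\ge|\Gamma(R)|$.*

*Proof.* Suppose that $\sigma$ is admissible for $R$ and that its support $Y$ meets $\Gamma(\rho)$ for some $\rho\in R$. By minimality, $R\setminus\{\rho\}$ has an admissible vector $\sigma'$ without zeros. Let $\tau$ equal $\sigma$ on $Y$ and $\sigma'$ elsewhere. We show that $\tau$ is admissible for $R$, which is a contradiction.

Consider an anchor meter. If its scope meets $Y$, then $\sigma$ supplies both signs. Otherwise the meter is not $\rho$, and $\sigma'$ supplies both signs. This gives (A2).

Condition (A1) holds on $Y$. From a node $y\notin Y$, follow the path given by (A1) for $\sigma'$. It ends at a node that is free for $R$ or is $\rho$ itself. Stop at the first node $y'$ that is free for $R$ or is metered with a scope meeting $Y$. The path up to and including $y'$ avoids $Y$, so $\tau$ is constant on it. If $y'$ is free, we are done. Otherwise, (A2) for $\sigma$ gives $y'$ a neighbor in $Y$ of sign $\tau_y$, and the path continues inside $Y$ to a free node.

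By Lemma 2, all hidden states of the subsystem thus vanish on $\Gamma(R)$. For any fixed $b$, the $|R|$ injection equations in the $|\Gamma(R)|$ unknowns then have only the zero solution. Hence $|R|\ge|\Gamma(R)|$. ∎

### C. Connected Witnesses

We now describe colorability by a measurement assignment. An anchor meter may choose an *odd link* between any two distinct nodes of its scope. A metered node may choose an *even link* from itself to an adjacent node. A *selection* for $R$ chooses one link for each meter. It is a multigraph on the nodes, in which two parallel links form a cycle.

**Definition 4.** A *witness* is a selection in which every cycle contains a positive even number of odd links.

A set $R$ is colorable if and only if it has a witness. Indeed, take an admissible vector without zeros. Let each anchor meter choose two nodes of opposite signs. Let each metered node choose the next node on a shortest path of its own sign to a free node. The even links then form a forest, and the sign changes exactly across the odd links.

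Conversely, the parity condition on a witness allows us to sign the nodes so that the sign changes exactly across the odd links. This gives (A2). Following the chosen even links from a metered node never closes a cycle, so it leads to a free node. This gives (A1).

We use the following form of the theorems of Rado, Perfect and Edmonds.

**Proposition 2** (see [23]). *Let $(E_\rho)_{\rho\in R}$ be disjoint edge sets of a multigraph. Call $R'\subseteq R$ independent if a forest can be formed by choosing one edge from each $E_\rho$ with $\rho\in R'$. The independent sets form a matroid of rank*
$$\min_{R'\subseteq R}\Big(\operatorname{rk}\Big(\bigcup_{\rho\in R'}E_\rho\Big)+|R\setminus R'|\Big),\tag{2}$$
*where $\operatorname{rk}$ is the size of a largest forest in an edge set. A forest attaining this rank, and a minimizing $R'$, can be found in polynomial time.*

Say that $R$ *spans* a node set $P\supseteq\Gamma(R)$ if some selection for $R$ is a connected graph on $P$.

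**Lemma 4.** *If $R$ is colorable and spans $P$, then it has a witness that is connected on $P$.*

*Proof.* Take a witness $K$ with the fewest components on $P$, and suppose that it is disconnected. Let $B$ be the set of meters whose links are bridges of $K$. Deleting these bridges leaves $k$ connected pieces, and $|B|\le k-2$.

Contract each piece, and apply Proposition 2 to the sets of links available to the meters. The set $B$ is independent. Since $R$ spans $P$, the matroid has rank $k-1$. Hence $B\cup\{\rho\}$ is independent for some $\rho\notin B$.

Choose new links for $B\cup\{\rho\}$ that form a forest on the pieces. The old link of $\rho$ was not a bridge, so each piece remains connected. The new selection therefore has one component fewer. All the new links are bridges, so each of its cycles is a cycle of $K$. It is thus a witness, a contradiction. ∎

**Lemma 5.** *Given $R$, one can in polynomial time either conclude that it is uncolorable, or find disjoint sets $R_i\subseteq R$ spanning disjoint node sets $P_i$ such that $R$ is colorable if and only if every $R_i$ is. Witnesses for the $R_i$ yield a witness for $R$.*

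*Proof.* If some meter has no available link, $R$ is uncolorable. Otherwise, apply Proposition 2 to the available links. Let $F$ be an optimal forest and $R'$ a minimizer of (2). Let the $P_i$ be the components of the graph on $X$ formed by all links available to $R'$. The links available to a meter connect its scope. Thus $R'$ splits into sets $R_i$ with $\Gamma(R_i)\subseteq P_i$.

Since $|F|$ equals (2), the forest $F$ contains a spanning tree of each $P_i$ chosen by meters of $R_i$. It also contains one link for each meter of $R\setminus R'$. These last links form a forest after the $P_i$ are contracted, so adding them to witnesses for the $R_i$ creates no new cycle. The converse holds because $R_i\subseteq R$. ∎

### D. Detecting a Connected Witness

We first give a preliminary lemma. Its cost is exponential only in the number of variables in excess of the number of factors.

**Lemma 6.** *Let $\mathbb F$ be a field of characteristic two, and let $g,\eta_1,\dots,\eta_m\in\mathbb F[\psi_1,\dots,\psi_{m+s}]$ be given by formulas of total size $L$. Suppose that the $\eta_i$ have zero constant terms and linearly independent linear parts. Then the coefficient of $\psi_1\cdots\psi_{m+s}$ in $g\eta_1\cdots\eta_m$ can be computed with $2^s(L+m+s)^{O(1)}$ field operations.*

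*Proof.* Rename the variables as $x_1,\dots,x_m,t_1,\dots,t_s$ so that $M=(\partial\eta/\partial x)(0)$ is invertible. Let
$$\Lambda=\mathbb F[t_1,\dots,t_s]/(t_1^2,\dots,t_s^2),$$
and let $I$ be the ideal of $\Lambda$ generated by the $t_j$. Then $I^{s+1}=0$. Since the characteristic is two, every element of $I$ has square zero.

We first solve $\eta(p,t)=0$ for a vector $p$ with entries in $I$. Start from $p=0$ and repeat
$$p\leftarrow p-M^{-1}\eta(p,t).$$
The Jacobian at $(p,t)$ equals $M$ modulo $I$. Hence, if the entries of $\eta(p,t)$ lie in $I^j$ before a step, they lie in $I^{j+1}$ after it. They vanish after $s$ steps.

Now work in $\Lambda[x]/(x_1^2,\dots,x_m^2)$. The substitution $x\mapsto p+x$ is well defined on this ring, because $(p_i+x_i)^2=x_i^2$. It preserves the coefficient of $x_1\cdots x_m$, as one checks on squarefree monomials.

After the substitution, no $\eta_i$ has a term of degree zero in $x$. To produce $x_1\cdots x_m$, each of the $m$ factors $\eta_i$ must therefore contribute its linear part. The resulting permanent equals a determinant in characteristic two. Thus the required coefficient is
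$$[t_1\cdots t_s]\ \ g(p,t)\,\det\frac{\partial\eta}{\partial x}(p,t).\tag{3}$$

Computing $p$ and (3) takes polynomially many operations in $\Lambda$. In particular, Gaussian elimination applies, because the matrix is invertible modulo $I$. Multiplication in $\Lambda$ is subset convolution, which takes $2^s(s+1)^{O(1)}$ field operations [22]. ∎

**Theorem 1.** *Suppose that (1) holds and that $R$ spans $P$. There is a randomized test, running in time $2^rN^{O(1)}$, that always rejects an uncolorable $R$ and accepts a colorable $R$ with probability at least $1/2$. In the colorable case, polynomially many such tests produce a witness with high probability.*

*Proof.* Put $m=|P|-1$ and $|R|=m+s$. Since $R$ spans $P$, we have $s\ge0$. By (1), $s\le r+1$.

*1) The witness polynomial.* Let $E$ be the set of available links. In this proof, the even links from $u$ to $v$ and from $v$ to $u$ are regarded as one link. Odd links of different meters remain distinct.

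Introduce a variable $\psi_\rho$ for each $\rho\in R$, and put $\psi_y=0$ for each free node $y$. Define
$$\alpha_e=\begin{cases}\psi_\rho&\text{if $e$ is an odd link of the meter }\rho,\\ \psi_u+\psi_v&\text{if $e$ is the even link }uv.\end{cases}$$
We work in characteristic two, modulo all $\psi_\rho^2$. Let $\Psi=\prod_{\rho\in R}\psi_\rho$.

For $K\subseteq E$ with $|K|=|R|$, the coefficient of $\Psi$ in $\prod_{e\in K}\alpha_e$ is the determinant over $\mathbb F_2$ of these linear forms. The forms of the even links are incidence vectors with the free nodes omitted. Hence this determinant is $1$ exactly when both of the following hold:

- $K$ has one odd link for each anchor meter;
- its even links form a forest on $P$ with exactly one free node in each tree.

Orienting each tree toward its free node identifies these sets $K$ with the selections that have no cycle made only of even links.

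Fix $y_0\in P$, and let $z$ range over $\{0,1\}^P$ with $z_{y_0}=0$. Put $\chi_e(z)=1$ if $e$ is even and $z$ agrees at its ends, or if $e$ is odd and $z$ differs at its ends. Otherwise put $\chi_e(z)=0$.

If some cycle of $K$ has an odd number of odd links, no $z$ satisfies $\chi_e(z)=1$ for all $e\in K$. Otherwise there are $2^{c-1}$ such $z$, where $c$ is the number of components of $K$. With one indeterminate $w_e$ per link, we obtain
$$W(w):=[\Psi]\sum_z\prod_{e\in E}\bigl(1+w_e\alpha_e\chi_e(z)\bigr)=\sum_{\substack{K\text{ a connected}\\ \text{witness}}}\ \prod_{e\in K}w_e.\tag{4}$$
The monomials on the right are distinct. By Lemma 4, $W\ne0$ if and only if $R$ is colorable.

*2) Factorization.* Put $h_e=1+w_e\alpha_e$, so that $h_e^2=1$. For a link $e=uv$, the factor in (4) is $h_e^{z_u+z_v}$ if $e$ is odd and $h_e^{1+z_u+z_v}$ if $e$ is even. The sum over $z$ therefore separates over the nodes:
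$$W=[\Psi]\ g\prod_{y\in P\setminus\{y_0\}}\eta_y,\qquad g=\prod_{e\text{ even}}h_e,\qquad \eta_y=1+\prod_{e\ni y}h_e.\tag{5}$$
There are $m$ factors $\eta_y$ and $m+s$ variables $\psi_\rho$. Each $\eta_y$ has constant term zero and linear part $\sum_{e\ni y}w_e\alpha_e$.

*3) The test.* Choose the $w_e$ independently and uniformly from a field of characteristic two with between $4N$ and $8N$ elements. Reject if the linear parts of the $\eta_y$ are dependent. Otherwise compute (5) by Lemma 6, and accept if it is nonzero. An uncolorable set is always rejected.

Suppose that a connected witness $K$ exists, and let $T\subseteq K$ be a spanning tree of $P$. The forms $\alpha_e$ with $e\in T$ are independent, so they remain independent on some $m$ of the variables. By the Cauchy–Binet formula, the corresponding minor of the linear parts of the $\eta_y$ contains the monomial $\prod_{e\in T}w_e$.

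The product of this minor and $W$ is thus a nonzero polynomial of degree at most $2N$. A nonzero polynomial of degree $d$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$ [24]. Hence the test accepts with probability at least $1/2$.

The same argument tests whether a given subset of $E$ contains a connected witness. To find one, examine the links in turn and delete each link whose removal leaves a connected witness. The links that remain form a witness. ∎

### E. Computing the Vulnerable Buses

**Algorithm 1**

1. Discard the injection meters with empty scope.
2. Test whether the remaining set $J$ is colorable, using Lemma 5 and Theorem 1. If it is, find a witness, construct $\theta$ and $b$ by Lemmas 2 and 1, and return them.
3. Otherwise set $R=J$. Examine its meters in turn, and delete each meter whose removal leaves $R$ uncolorable.
4. Add the islands of $\Gamma(R)$ to the anchor, and go to Step 1.

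**Theorem 2.** *Consider an anchored system with $N$ buses and redundancy $r$. With probability at least $1-2^{-N}$, Algorithm 1 stops in time $2^rN^{O(1)}$ and returns rational $b>0$ and $\theta$ such that $H(b)\theta=0$ and $\theta$ is nonzero exactly at the vulnerable buses. In that event, the system is robust if and only if $\theta=0$.*

*Proof.* Assume first that all tests answer correctly. We show that two properties persist: every hidden state vanishes on the current anchor, and (1) holds for the current scopes with the original $r$.

Step 3 produces a minimal uncolorable set $R$. A hidden state of the whole system is hidden for the subsystem $R$, so it vanishes on $\Gamma(R)$ by Lemma 3. This proves the first property.

After Step 4, the meters of $R$ have empty scope. For any set $R'$ of remaining meters, (1) and Lemma 3 give, in terms of the old scopes,
$$|R'|-|\Gamma(R')\setminus\Gamma(R)|=\bigl(|R'\cup R|-|\Gamma(R'\cup R)|\bigr)-\bigl(|R|-|\Gamma(R)|\bigr)\le r.$$
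This proves the second property.

Each round removes a node, so there are at most $N$ rounds. The returned state is hidden and is nonzero on every remaining node. By the first property, no other bus is vulnerable.

The algorithm makes $N^{O(1)}$ calls to the test of Theorem 1. Repeating each call $O(N)$ times makes the total error probability at most $2^{-N}$. ∎

The output can be checked by substitution. A robust system is therefore never reported to be vulnerable.

### F. Example and Case Analysis

In Example 1 the nodes are the buses 1, 3 and 5. The anchor meters at buses 2 and 4 have scopes $\{1,3,5\}$ and $\{3,5\}$. Let them choose the odd links 1–3 and 3–5, and let the metered node 1 choose the even link 1–5. This triangle is a connected witness, and it gives the signs of the state in that example.

Now move the injection meter from bus 4 to bus 6. Its scope is $\{5\}$, so it is uncolorable on its own, and bus 5 joins the anchor. Buses 1 and 3 follow. Both placements pass the spanning-tree test, but only the second is robust.

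The following construction will be used three times. To *attach* a family $\mathcal F$ of bus sets to a graph, add a hub bus and one bus $s_U$ for each $U\in\mathcal F$. Give $s_U$ an injection meter, a flow-metered line to the hub, and an unmetered line to each bus of $U$. The new buses form the anchor, and $\Gamma(s_U)=U$.

**Corollary 1.** *Let $Z_1,Z_2$ be disjoint nonempty vertex sets of total size $k$ in a connected graph with $n$ vertices. One can decide in randomized time $2^kn^{O(1)}$ whether there are vertex-disjoint connected subgraphs containing $Z_1$ and $Z_2$, respectively.*

*Proof.* Choose $t_i\in Z_i$, and meter the injection at every other vertex. Attach the $k-1$ sets $\{z,t_2\}$ with $z\in Z_1$ and $\{z,t_1\}$ with $z\in Z_2$. The injection rows of the original vertices contain a proper principal submatrix of a connected Laplacian, so they are independent. Thus $r\le k-1$.

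In a nonzero admissible vector, $t_1$ or $t_2$ is nonzero by (A1). By (A2), they have opposite signs and all of $Z_i$ has the sign of $t_i$. By (A1), each sign class is connected. Conversely, two such subgraphs can be enlarged until they cover the graph, and they then define an admissible vector. Theorem 2 applies. ∎

## IV. Stealthy Data Injection Attacks

### A. Defense Without Line Parameters

An SDIA adds a vector $H(b)c$ to the measurements, which shifts the estimate by $c$ and leaves the residual unchanged [2]. It avoids a protected set $\mathcal P$ exactly when the rows of $H(b)$ in $\mathcal P$ annihilate $c$. Hence $\mathcal P$ blocks all SDIAs for all susceptances if and only if $\mathcal P$, regarded as a measurement system, is robust.

### B. Analysis of Three Defense Problems

*Problem 1:* Given an anchored protected set, which bus angles can an SDIA shift for some susceptances?

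Theorem 2 answers this question, with angles taken relative to the anchor. It also shows that a single choice of susceptances and a single attack shift all these buses at once. We next show that its exponential factor is needed.

**Theorem 3.** *Robustness of anchored systems is coNP-complete. It cannot be decided in randomized time $2^{o(r)}N^{O(1)}$ unless 3-SAT with $n$ variables can be decided in randomized time $2^{o(n)}$.*

*Proof.* The condition in Lemma 1 depends only on the order of the angles. Thus any non-robust system, anchored or not, has a nonconstant hidden state with entries in $\{1,\dots,N\}$, up to normalization. This proves membership in coNP.

Take a 3-CNF formula with $n$ variables and $m$ clauses. Create an unmetered bus for each literal, and two more unmetered buses $f$ and $\bar f$. Attach the following sets:

- $\{f,\bar f\}$;
- $\{x,\bar x\}$ and $\{f,\bar f,x\}$ for each variable $x$;
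- $\{f\}\cup C$ for each clause $C$.

All nodes are free. A vector is therefore admissible exactly when each attached set contains both signs or neither.

If $\sigma_f=0$, the first two kinds of sets force $\sigma=0$. Otherwise we may assume $\sigma_f=-$. Every clause then contains a positive literal, and no two complementary literals are both positive, so the formula is satisfiable. Conversely, a satisfying assignment gives an admissible vector with $\sigma_f=-$ and $\sigma_{\bar f}=+$.

Both $N$ and $r$ are $O(n+m)$. By the sparsification lemma [26], an algorithm for 3-SAT with running time $2^{o(n+m)}$ yields one with running time $2^{o(n)}$. ∎

*Problem 2:* With arbitrary flow meters, does a given spanning-tree assignment protect the grid for all susceptances?

**Theorem 4.** *Deciding robustness is coNP-complete for systems of exactly $N-1$ flow and injection meters that are assigned to a spanning tree. This remains true when every island has at most two buses.*

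*Proof.* Membership in coNP was shown above. Given a digraph with distinct vertices $s_1,s_2,t_1,t_2$, it is NP-complete to decide whether there are vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [25]. We may assume that there are no loops, that no arc leaves $t_1$ or $t_2$, and that every vertex can reach $\{t_1,t_2\}$.

Build a network as follows.

- Each $t_i$ is an unmetered bus, also written $t_i^{\rm in}$.
- Every other vertex $v$ becomes two buses $v^{\rm in}$ and $v^{\rm out}$ joined by a flow-metered line, with an injection meter at $v^{\rm out}$.
- Each arc $(u,v)$ becomes an unmetered line $u^{\rm out}v^{\rm in}$.
- Two further buses $a_1$ and $a_2$ have injection meters and are joined by a flow-metered line.
- Unmetered lines join $a_1$ to $s_1^{\rm in}$ and $t_2$, and join $a_2$ to $s_2^{\rm in}$ and $t_1$.

There are $N-1$ meters. Assign each $v^{\rm out}$ to the first arc of a shortest path from $v$ to $\{t_1,t_2\}$. Assign $a_1$ to the line $a_1t_2$ and $a_2$ to the line $a_2t_1$. Together with the flow-metered lines, this gives a spanning tree.

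Let $\theta$ be a nonconstant hidden state, normalized to vanish at $a_1$ and $a_2$. It assigns one value $\theta_v$ to each vertex of the digraph.

We claim that every positive vertex $v$ has a directed path of positive vertices to $\{t_1,t_2\}$. If not, consider the vertices of maximum value among those reachable from $v$ through positive vertices. By Lemma 1, every arc leaving such a vertex leads to another such vertex. This contradicts the assumption that $\{t_1,t_2\}$ is reachable. The same claim holds for negative vertices.

Some $\theta_{t_i}$ is therefore nonzero, and by symmetry we may assume $\theta_{t_1}>0$. Balance at $a_2$ gives $\theta_{s_2}<0$. Hence there is a negative path from $s_2$, which must end at $t_2$. Balance at $a_1$ then gives $\theta_{s_1}>0$, so there is a positive path from $s_1$ to $t_1$. These two paths are disjoint.

Conversely, suppose that the two disjoint paths exist. Consider a random walk that stops at $t_1$ or $t_2$. At any other vertex of either path, it follows that path with probability $1-\varepsilon$. In all other cases it takes a uniformly random outgoing arc.

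Let $\theta_v$ be the probability of stopping at $t_1$ minus the probability of stopping at $t_2$, starting from $v$. For $v\notin\{t_1,t_2\}$, this is an average, with positive weights, of the values at the out-neighbors of $v$. Thus $v^{\rm out}$ is balanced. For small $\varepsilon>0$ we have $\theta_{s_1}>0>\theta_{s_2}$, so $a_1$ and $a_2$ are balanced at the value zero. By Lemma 1, the system is not robust. ∎

*Problem 3:* How many meters must be protected to block all SDIAs for all susceptances?

When $b$ is known and the system is observable, $N-1$ independent meters suffice. Without this knowledge, the number can nearly double.

**Proposition 3.** *Every robust system has a robust subset of at most $2N-1$ meters. For infinitely many $N$, there is a robust anchored system with $2N-O(\log N)$ meters that has no robust proper subset.*

*Proof.* Keep all injection meters, and enough flow and angle meters to form a spanning tree of each island. This leaves at most $2N-1$ meters and preserves the hidden states.

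For the lower bound, let $k\ge2$. Take $2k-1$ unmetered buses and attach all their $k$-element subsets. With $c=\binom{2k-1}{k}$, there are $N=c+2k$ buses and $2c=2N-O(\log N)$ meters.

Consider a nonzero sign vector, which we may assume has a positive entry. If it has at least $k$ negative entries, some attached set is entirely negative. Otherwise, some attached set has a positive entry and no negative entry. In both cases (A2) fails, so the system is robust.

Now fix an attached set $U$. Give $U$ the angle $1$, the other $k-1$ original buses the angle $-1$, and the anchor the angle $0$. Every $s_{U'}$ with $U'\ne U$ is balanced. If the injection meter at $s_U$ is removed, this state is hidden. If instead the flow meter at $s_U$ is removed, changing the angle of $s_U$ to $1/2$ gives a hidden state. Every meter is therefore needed. ∎

## V. Conclusion and Future Outlook

We have studied when the one-line diagram and the meter locations suffice to certify observability, and hence immunity to SDIAs, for all positive susceptances in the DC model. For anchored systems, which include all combinations of phasor measurement units and injection meters, the vulnerable buses and a realizing attack can be found in randomized time $2^rN^{O(1)}$. Certification is coNP-complete when the redundancy is unrestricted, and also when flow meters are placed arbitrarily and there is no redundancy.

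Two questions are left open. The first is whether the algorithm can be made deterministic with the same running time. The second concerns a fixed number, greater than one, of multi-bus islands carrying injection meters. Theorem 2 does not cover this case, and the reduction in Theorem 4 uses an unbounded number of such islands.

## References

[1] A. Sanjab, W. Saad, and T. Başar, "Graph-theoretic framework for unified analysis of observability and data injection attacks in the smart grid," arXiv:1801.08951, 2018.

[2] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *ACM Trans. Inf. Syst. Secur.*, vol. 14, 2011.

[3] G. R. Krumpholz, K. A. Clements, and P. W. Davis, "Power system observability: A practical algorithm using network topology," *IEEE Trans. Power App. Syst.*, vol. PAS-99, 1980.

[4] O. Kosut, L. Jia, R. J. Thomas, and L. Tong, "Malicious data attacks on the smart grid," *IEEE Trans. Smart Grid*, vol. 2, 2011.

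[5] Y. Zhao, A. Goldsmith, and H. V. Poor, "Minimum sparsity of unobservable power network attacks," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] J. M. Hendrickx, K. H. Johansson, R. M. Jungers, H. Sandberg, and K. C. Sou, "Efficient computations of a security index for false data attacks in power networks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[7] S. Bi and Y. J. Zhang, "Graphical methods for defense against false-data injection attacks on power system state estimation," *IEEE Trans. Smart Grid*, vol. 5, 2014.

[8] T. W. Haynes, S. M. Hedetniemi, S. T. Hedetniemi, and M. A. Henning, "Domination in graphs applied to electric power networks," *SIAM J. Discrete Math.*, vol. 15, 2002.

[9] M. Hasler and J. Neirynck, *Nonlinear Circuits*. Artech House, 1986.

[10] V. Klee, R. Ladner, and R. Manber, "Signsolvability revisited," *Linear Algebra Appl.*, vol. 59, 1984.

[11] N. Robertson, P. D. Seymour, and R. Thomas, "Permanents, Pfaffian orientations, and even directed circuits," *Ann. of Math.*, vol. 150, 1999.

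[12] W. McCuaig, "Pólya's permanent problem," *Electron. J. Combin.*, vol. 11, 2004.

[13] N. Robertson and P. D. Seymour, "Graph minors. XIII. The disjoint paths problem," *J. Combin. Theory Ser. B*, vol. 63, 1995.

[14] P. D. Seymour, "On the two-colouring of hypergraphs," *Quart. J. Math.*, vol. 25, 1974.

[15] H. Fleischner, O. Kullmann, and S. Szeider, "Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference," *Theoret. Comput. Sci.*, vol. 289, 2002.

[16] S. Szeider, "Minimal unsatisfiable formulas with bounded clause-variable difference are fixed-parameter tractable," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[17] A. Björklund and T. Husfeldt, "Shortest two disjoint paths in polynomial time," *SIAM J. Comput.*, vol. 48, 2019.

[18] A. Björklund, T. Husfeldt, and P. Kaski, "The shortest even cycle problem is tractable," arXiv:2111.02992, 2021.

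[19] B. Chen, B. Cui, H. Li, X. Miao, and H. Wang, "Fast odd-permutation sums in characteristic two and shortest even directed cycles," arXiv:2609.12021, 2026.

[20] P. Pant and R. Singh, "Pfaffian recognition is in coRP," arXiv:2610.29817, 2026.

[21] M. Cygan, J. Nederlof, M. Pilipczuk, M. Pilipczuk, J. M. M. van Rooij, and J. O. Wojtaszczyk, "Solving connectivity problems parameterized by treewidth in single exponential time," in *Proc. FOCS*, 2011.

[22] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto, "Fourier meets Möbius: Fast subset convolution," in *Proc. STOC*, 2007.

[23] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003, Chs. 41–42.

[24] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[25] S. Fortune, J. Hopcroft, and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoret. Comput. Sci.*, vol. 10, 1980.

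[26] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.
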